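# Distributed Parameter Estimation When the Estimate Is the Only Memory: Scheduled Gains and the Cost of Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which nonlinear models can be estimated by a *consensus + innovations* recursion in which each sensor stores and transmits only its current estimate of an $M$-dimensional parameter. Known strong consistency results for such recursions rest on monotonicity or a Lyapunov condition. We show that some restriction is unavoidable if the innovation gain is time invariant. If the gain follows a deterministic schedule, the restriction disappears: every separably estimable model with continuous means and finite variances can be estimated consistently over quantized, randomly failing links. For regular models on a compact parameter set, a gain that is periodic in logarithmic time gives mean-square error $O(1/i)$ after $i$ observations. Efficiency behaves differently. If the likelihood has a false local maximum, even a fusion center cannot be both consistent and efficient with an $M$-dimensional Lipschitz recursion of this type. One more scalar of memory removes this obstruction.

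## I. Introduction

### A. Background and Motivation

Kar, Moura and Ramanan [1] call a model *separably estimable* if the sensors can form statistics $g_n(z_n)\in\mathbb R^{\overline M}$ whose network average has an invertible mean $h(\theta)$. They give two algorithms for estimating $\theta\in\mathbb R^M$ in such models.

In $\mathcal{NU}$, a sensor holds only its estimate. It moves the estimate toward those of its neighbors and adds a fixed gain times its innovation. The convergence theorems require monotone mean functions or a Lyapunov function.

In $\mathcal{NLU}$, no monotonicity is needed, but the recursion runs in $\mathbb R^{\overline M}$. For signals in additive noise, the construction in [1] takes $\overline M$ to be the total number of measurements in the network.

This contrast suggests that non-monotone models must be paid for with memory. We examine this through three questions: i) *necessity*: are there separably estimable models for which no choice of statistics and gains makes $\mathcal{NU}$ work; ii) *consistency*: if so, can $\mathcal{NU}$ be repaired without enlarging its state; and iii) *accuracy*: what does a sensor lose by remembering only its estimate.

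**Algorithms $\mathcal{SNU}$ and $\mathcal{PNU}$.** We let the gain of $\mathcal{NU}$ depend on the current estimate and on the iteration number, which the sensors already use to compute their weights. We call the result $\mathcal{SNU}$ (scheduled), and its periodic version $\mathcal{PNU}$. The answers are as follows.

| State dimension | Gain | What can be guaranteed |
|---|---|---|
| $M$ | time invariant | not even consistency (Theorem 1) |
| $M$ | scheduled | consistency (Theorem 2) and the parametric rate (Theorem 6), but not efficiency (Theorem 7) |
| $M+1$ | scheduled | efficiency (Theorem 8) |

**Relation to earlier work.** The recursive least-squares scheme of Sahu, Kar, Moura and Poor [2] attains the parametric rate with an $M$-dimensional state, under an aggregate strict monotonicity condition (their Assumption M7). Theorems 2 and 6 need no such condition. Distributed annealing [3], which builds on [4], handles nonconvex objectives with an $M$-dimensional state by injecting noise, and its guarantee is convergence in probability.

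The efficient estimator of [5] carries an auxiliary estimate and a gain matrix. In the centralized theory, Fabian [6] uses an auxiliary consistent estimate to lead the recursion to the correct maximum of the likelihood. Theorems 7 and 8 show that some auxiliary memory is necessary and that one scalar suffices. Deterministic estimators for nonlinear parameterizations have likewise relied on monotonicity [7] or on additional search states [8].

Our main tool is borrowed from control theory. Li and Khaneja [9] used Lie brackets to generate polynomials in an unknown parameter; see [10] for a general theory. Coron [11] showed that periodic feedback can stabilize driftless systems when stationary feedback cannot. That a clock can substitute for memory goes back to Cover's finite-state tests [12].

**Remark.** Our positive results are existence theorems. The gains are designed offline from the whole model, whereas [2] uses only local models, and we give no useful bounds on their complexity or on the transients. Memory means the number of data-dependent real variables.

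Section II treats time-invariant gains, Section III scheduled gains, and Section IV rates and efficiency. Section V concludes. The longer proofs are in the appendices.

### B. Notation

We write $|\cdot|$ for the Euclidean and induced norms, $\|\cdot\|_2$ for the $\mathcal L_2$ norm of a random vector, and $B_R$ for the closed ball of radius $R$ about the origin. For $\mathbf y=(y_1,\dots,y_N)$, the average is $\bar y$ and $\mathbf y_\perp=\mathbf y-\mathbf 1\otimes\bar y$. A Laplacian $L$ acts on $\mathbf y$ as $L\otimes I$. The history before iteration $i$ is $\mathcal F_i$. Initial states are deterministic and arbitrary. Constants $C$ may change from line to line and do not depend on the iteration.

## II. Time-Invariant Gains: Algorithm $\mathcal{NU}$

### A. Problem Formulation

- **(A.1) Separable estimability.** The observations $z(i)=(z_1(i),\dots,z_N(i))$ are i.i.d. in time and may be dependent across sensors. The statistics $g_n(z_n)\in\mathbb R^{\overline M}$ are square integrable. The means $h_n(\theta)=\mathbb E_\theta g_n(z_n)$ are continuous on $\mathbb R^M$, and $h=\frac1N\sum_nh_n$ is injective.
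- **(A.2) Link failures.** The undirected graphs, with Laplacians $L(i)$ and neighborhoods $\Omega_n(i)$, are i.i.d., and $\overline L=\mathbb EL(i)$ has $\lambda_2(\overline L)>0$. Also, $L(i)$, $z(i)$ and $\mathcal F_i$ are independent.
- **(A.3) Quantization.** Sensor $n$ receives the state of sensor $l$ with error $\xi_{nl}(i)$. The vector $\xi(i)$ with blocks $\sum_{l\in\Omega_n(i)}\xi_{nl}(i)$ is uniformly bounded and has mean zero given $\mathcal F_i,L(i),z(i)$. Its covariance given $\mathcal F_i$ is a fixed continuous function of the states. The link and error mechanisms do not depend on $\theta$.
- **(A.4) Weights.** $\alpha(i)>0$, $\sum\alpha(i)=\infty$ and $\sum\alpha(i)^2<\infty$. We set $t_i=\sum_{j<i}\alpha(j)$.

Assumption (A.3) covers the dithered quantizer of [1] and exact links ($\xi=0$). The case $N=1$ is a fusion center, for which all conditions on $\lambda_2$ are void. For states $y_n(i)$, the consensus term is
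$$\mathcal C_n(i)=\sum_{l\in\Omega_n(i)}\big(y_n(i)-y_l(i)-\xi_{nl}(i)\big).$$
Until Section IV, the state is the estimate $x_n(i)$.

### B. An Example

Let $M=1$ and $N=2$. The sensors observe independent bits with $\mathbb P_\theta[z_n=1]=p_n(\theta)$, where
$$p(\theta)=\Big(\tfrac12,\tfrac12\Big)+\frac{(\cos\theta,\sin\theta)}{3+e^\theta}.\tag{1}$$
With $g_1=(2z_1,0)$ and $g_2=(0,2z_2)$ we have $h=p$. This spiral is analytic and injective, and its derivative never vanishes.

Consider the recursions
$$x_n(i+1)=x_n(i)-\beta(i)\,\mathcal C_n(i)+\alpha(i)\,\psi_n(x_n(i),z_n(i)),\tag{2}$$
where $0\le\beta(i)\to0$, and $\sum\beta(i)^2<\infty$ unless $\xi=0$. Every function of a bit is affine. Hence any choice of $g_n$ and of a state-dependent gain gives an innovation of the form
$$\psi_n(x,z)=K_n(x)\,(z-p_n(x)).\tag{3}$$

**Theorem 1 ($\mathcal{NU}$: Inconsistency).** *Consider model (1) under (A.2)–(A.4). Suppose $|\psi_n(x,z)|\le\Lambda(1+|x|)$ for all $x$, and (3) holds on $[0,1]$ with $K_n$ continuous. Then there is a $\theta\in[-4\pi,2]$ for which (2) is not even weakly consistent.*

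*Proof.* By continuity, there are signs $\sigma_n$ and an open subinterval of $(0,1)$ on which $\sigma_nK_n\ge0$ for $n=1,2$. Take $x_0$ in it.

For $\theta\le0$, the vector $p(\theta)-p(x_0)$ has positive inner product with $(\cos\theta,\sin\theta)$, because the radius in (1) decreases. It therefore has a continuous argument within $\pi/2$ of $\theta$, and it takes every direction as $\theta$ ranges over $[-4\pi,0]$. Fix such a $\theta$ with $\sigma_n(p_n(\theta)-p_n(x_0))>0$ for both $n$. Then there are $0<a<b<1$ with
$$\mathbb E_\theta\,\psi_n(x,z_n)\ge0\qquad\text{for }x\in[a,b],\ n=1,2.\tag{4}$$

We show that $[a,b]$ acts as a barrier. Let $e_n=(b-x_n)_+$ and $o_n=(x_n-b)_+$. Put $\hat\psi_n=\psi_n$ if $x_n\le b$ and $\hat\psi_n=-2\Lambda$ otherwise, so that $\psi_n\ge\hat\psi_n-\Lambda o_n$. Dropping the index $i$ and writing $u=\alpha\hat\psi+\beta\xi$, we have componentwise
$$b\mathbf 1-\mathbf x(i+1)\le(I-\beta L)e-u-\big((1-\Lambda\alpha)I-\beta L\big)o.$$
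For large $i$, the last matrix has nonnegative entries and $\beta|Le|^2\le e^TLe$. Hence
$$|e(i+1)|^2\le|e-\beta Le-u|^2\le|e|^2-2e^Tu+2|u|^2.$$

While $|e|\le b-a$, (4) gives $e^T\mathbb E_\theta[u\mid\mathcal F_i]\ge0$, and $|u|^2\le v(i)$ for a summable deterministic sequence $v$. Let $\tau$ be the first $i\ge i_0$ with $|e(i)|>b-a$. Then $|e(i\wedge\tau)|^2+2\sum_{j\ge i}v(j)$ is a nonnegative supermartingale. On $\{e(i_0)=0\}$, for large $i_0$,
$$\mathbb P_\theta[\tau<\infty\mid\mathcal F_{i_0}]\le2(b-a)^{-2}\sum_{j\ge i_0}v(j)<1.$$

Suppose (2) is weakly consistent at the parameter $2$. Then $\mathbb P_2[e(i_0)=0]>0$ for large $i_0$. Every finite data string has positive probability under every parameter, so also $\mathbb P_\theta[e(i_0)=0]>0$. With positive probability, both estimates therefore stay at or above $a>\theta$ for all $i\ge i_0$. ∎

Projecting onto an interval containing $[-4\pi,2]$ does not increase $e_n$, so the theorem also covers projected updates as in [2].

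## III. Scheduled Gains: Algorithm $\mathcal{SNU}$

### A. Algorithm $\mathcal{SNU}$ and Main Result

Given deterministic gains $K_i:\mathbb R^M\to\mathbb R^{M\times\overline M}$ and a constant $\beta>0$, sensor $n$ runs
$$x_n(i+1)=x_n(i)+\alpha(i)\Big[-\beta\,\mathcal C_n(i)+K_i(x_n(i))\big(g_n(z_n(i))-h_n(x_n(i))\big)\Big].\tag{5}$$
For a constant gain, this is $\mathcal{NU}$.

**Theorem 2 ($\mathcal{SNU}$: Consistency).** *Under (A.1) and (A.4), there are smooth gains with $|K_i|\le1$ and $|DK_i|\le1$, depending only on $h_1,\dots,h_N$ and $\{\alpha(i)\}$, such that*
$$\mathbb P_\theta\Big[\lim_{i\to\infty}x_n(i)=\theta,\ \forall n\Big]=1$$
*for every $\theta\in\mathbb R^M$, every $\beta>0$, and every network satisfying (A.2)–(A.3).*

### B. Steering to an Unknown Parameter

The mean motion available to the network is $K(x)(h(\theta)-h(x))$, which is linear in the residual. The motion we want is $\theta-x$, which is a nonlinear function of the residual. We obtain it from commutators of available motions.

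Let $\mathcal E$ be the linear space of functions $e(x,\theta)=k(x)^T(h(\theta)-h(x))$ with $k$ smooth and compactly supported. For $v\in\{1,\cos,\sin\}$, let $\Phi_v^a$ be the time-$a$ flow of $\dot u=v(u)$ on $\mathbb R$. A *word* is a map
$$W(u;x,\theta)=\Phi_{v_p}^{e_p(x,\theta)}\circ\cdots\circ\Phi_{v_1}^{e_1(x,\theta)}(u),\qquad e_m\in\mathcal E.$$
It is the time-one map of
$$\dot u=\sum_{m=1}^p\varphi_m(s)\,v_m(u)\,e_m(x,\theta),\tag{6}$$
where the $\varphi_m\ge0$ are smooth, have integral one, and have disjoint supports in increasing order in $(0,1)$.

**Lemma 3.** *Let $f$ be continuous on $Y=B_\rho\times B_\rho$ with $f(x,x)=0$, and let $\epsilon>0$. Some word satisfies $|W(u;x,\theta)-u-f(x,\theta)|\le\epsilon$ on $\mathbb R\times Y$.*

*Proof.* Let $\mathcal W$ be the uniform closure of the words. Its elements are continuous and commute with $u\mapsto u+2\pi$, so they are uniformly continuous. Hence $\mathcal W$ is closed under composition in $u$.

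Let $\mathcal A$ be the set of $f\in C(Y)$ such that $\Phi_v^{af}\in\mathcal W$ for all real $a$ and all three $v$. It contains $\mathcal E$. It is closed because $|v|\le1$, and linear because $\Phi_v^{a+b}=\Phi_v^a\circ\Phi_v^b$.

It is also closed under products. By Taylor's formula, uniformly in $u$,
$$\Phi_{\tilde v}^{-b}\circ\Phi_v^{-a}\circ\Phi_{\tilde v}^{b}\circ\Phi_v^{a}(u)=u+ab\,[v,\tilde v](u)+O\big((|a|+|b|)^3\big),$$
where $[v,\tilde v]=v\tilde v'-\tilde vv'$. For $f_1,f_2\in\mathcal A$, take $a=f_1/\sqrt q$ and $b=f_2/\sqrt q$, and iterate $q$ times. This is an Euler scheme with local error $O(q^{-3/2})$, so it converges uniformly to $\Phi_{[v,\tilde v]}^{f_1f_2}$. Since
$$[1,\sin]=\cos,\qquad[\cos,1]=\sin,\qquad[\cos,\sin]=1,$$
we get $f_1f_2\in\mathcal A$.

Finally, let $Y'$ be $Y$ minus the diagonal. Since $h$ is injective, $\mathcal E$ has no common zero in $Y'$. It separates points of $Y'$ with different $x$, by localizing $k$. It separates $(x,\theta)$ from $(x,\theta')$, by taking $k(x)=h(\theta)-h(\theta')$. The Stone–Weierstrass theorem for locally compact spaces gives $\mathcal A\supset C_0(Y')$. ∎

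Lemma 3 moves an auxiliary variable $u$ while $x$ is frozen, and (5) has no auxiliary variable. We let $x$ play both roles by using it at two spatial scales.

**Proposition 4 (Steering).** *For $R>0$ and $0<\epsilon\le1$, there is a smooth $K$, compactly supported in $\mathbb R^M\times(0,1)$, such that every solution of*
$$\dot x=F(x,s,\theta):=K(x,s)\big(h(\theta)-h(x)\big)\tag{7}$$
*with $x(0),\theta\in B_R$ satisfies*
$$|x(1)-\theta|\le\epsilon,\qquad|x(s)-\theta|\le|x(0)-\theta|+\epsilon\quad(0\le s\le1).\tag{8}$$

*Proof.* Let $\rho=3R+1$, and use superscripts for coordinates. For each $j$, take a word from Lemma 3 for $f=\theta^j-x^j$ with accuracy $\epsilon/(4M)$. For $\delta\in(0,1)$, define a *cycle* by
$$\dot x^j=\delta\sum_m\varphi_{jm}(s)\,v_{jm}(x^j/\delta)\,e_{jm}(x,\theta),\qquad0\le s\le1.$$
This equation has the form (7), and it moves $x$ by $O(\delta)$.

The $e_{jm}$ are bounded and uniformly continuous on $\mathbb R^M\times B_R$. Hence $u=x^j/\delta$ solves (6) with $x$ frozen at $x(0)$, up to a perturbation that tends to zero uniformly with $\delta$. The Lipschitz constant of (6) in $u$ does not depend on $\delta$. By Gronwall's inequality, for small $\delta$ and all $x(0)\in B_\rho$,
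$$\big|x(1)-x(0)-\delta(\theta-x(0))\big|\le\delta\epsilon/2,\qquad|x(s)-x(0)|\le\epsilon/2.$$

Now start in $B_R$ and repeat the cycle. By induction, after $q$ cycles the distance to $\theta$ is at most $(1-\delta)^q|x(0)-\theta|+\epsilon/2$, which keeps the state in $B_\rho$. Choose $q$ with $2R(1-\delta)^q\le\epsilon/2$, and rescale time so that the $q$ cycles take unit time. ∎

**Lemma 5.** *In Proposition 4, there is an $\eta\in(0,1]$ with the following property. Let $0=s_0<\dots<s_p=1$ have mesh at most $\eta$, let $y_0,\theta\in B_R$, and suppose*
$$\Big|y_j-y_0-\sum_{l<j}(s_{l+1}-s_l)F(y_l,s_l,\theta)\Big|\le\eta\qquad(j\le p).$$
*Then $|y_p-\theta|\le2\epsilon$, and $|y_j-\theta|\le|y_0-\theta|+2\epsilon$ for all $j$.*

*Proof.* Otherwise, take counterexamples with $\eta\to0$. The polygonal paths through the points $y_0+\sum_{l<j}(s_{l+1}-s_l)F(y_l,s_l,\theta)$ are uniformly Lipschitz. Along a subsequence, they and the parameters converge. Since $F$ is uniformly continuous, the limit solves (7), and it violates (8). ∎

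### C. Consistency of $\mathcal{SNU}$: Proof of Theorem 2

**(I) The schedule.** For $k=1,2,\dots$, define in turn:

- $R_k=k(1+A_1+\dots+A_{k-1})$;
- $K^{(k)}$ and $\eta_k$, from Proposition 4 and Lemma 5 with $R=R_k$ and $\epsilon=1/k$;
- $A_k\ge1$, a bound on $|K^{(k)}|$, $|D_xK^{(k)}|$ and all $|K^{(k)}h_n|$.

Let $F_n^{(k)}(x,s,\theta)=K^{(k)}(x,s)(h_n(\theta)-h_n(x))$. By boundedness and uniform continuity, there is a $C_k$ such that, for $\theta\in B_{R_k}$,
$$|F_n^{(k)}(x,s,\theta)-F_n^{(k)}(x',s,\theta)|\le\eta_k/3+C_k|x-x'|^2.\tag{9}$$
Choose $i_1<i_2<\cdots$ so that
$$\sum_{i\ge i_k}\alpha(i)^2\le\frac{\eta_k^2}{k^2},\qquad T_k:=t_{i_{k+1}}-t_{i_k}\ge k^2A_k^2+\frac{C_k}{\eta_k}.\tag{10}$$
Set $K_i=0$ for $i<i_1$. In epoch $k$, that is, for $i_k\le i<i_{k+1}$, set
$$K_i(x)=T_k^{-1}K^{(k)}(x,s_i),\qquad s_i=(t_i-t_{i_k})/T_k.$$
Then $|K_i|,|DK_i|\le\gamma_i:=A_k/T_k\le1$. Moreover, $\sum_{i\ge i_1}\alpha(i)\gamma_i^2=\sum_kA_k^2/T_k<\infty$.

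**(II) Consensus.** Fix $\theta$ and let $\mu=\beta\lambda_2(\overline L)$. The mean innovation in (5) has norm at most $C\gamma_i$. The observation and quantization noises have bounded conditional variance. Expanding the square and using $2C\gamma_i|\mathbf x_\perp|\le\mu|\mathbf x_\perp|^2+C^2\gamma_i^2/\mu$ gives
$$\mathbb E\big[|\mathbf x_\perp(i+1)|^2\mid\mathcal F_i\big]\le\big(1-\mu\alpha(i)+C\alpha(i)^2\big)|\mathbf x_\perp(i)|^2+C\alpha(i)\gamma_i^2+C\alpha(i)^2.$$
By the Robbins–Siegmund lemma (Appendix A), almost surely
$$\sum_i\alpha(i)|\mathbf x_\perp(i)|^2<\infty\qquad\text{and}\qquad\mathbf x_\perp(i)\to0.\tag{11}$$

**(III) The network average.** Since $\mathbf 1^TL(i)=0$, in epoch $k$ we have
$$\bar x(i+1)=\bar x(i)+\frac{\alpha(i)}{T_k}\cdot\frac1N\sum_nF_n^{(k)}(x_n(i),s_i,\theta)+\alpha(i)\zeta(i),$$
where $\zeta(i)$ is a martingale difference with bounded variance. The series $\sum\alpha(i)\zeta(i)$ converges a.s., and the total drift in epoch $k$ is at most $CA_k$. By the choice of $R_k$, a.s. both $\bar x(i_k)$ and $\theta$ lie in $B_{R_k}$ for all large $k$.

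By Doob's inequality and (10), the partial noise sums in epoch $k$ exceed $\eta_k/3$ with probability at most $C/k^2$. Almost surely, this happens in only finitely many epochs.

By (9), replacing each $x_n(i)$ by $\bar x(i)$ changes the partial drift sums by at most
$$\frac{\eta_k}3+\frac{C_k}{T_k}\sum_{i\ge i_k}\alpha(i)|\mathbf x_\perp(i)|^2.$$
By (10) and (11), this is eventually at most $2\eta_k/3$. Also, $\alpha(i)/T_k\le\eta_k$.

Lemma 5 thus applies to $\bar x$ in all late epochs. It gives $|\bar x(i_k)-\theta|\le2/(k-1)$, and then $|\bar x(i)-\theta|\le2/(k-1)+2/k$ throughout epoch $k$. Together with (11), this proves Theorem 2. ∎

## IV. Periodic Gains: Algorithm $\mathcal{PNU}$

### A. Algorithm $\mathcal{PNU}$ and Assumptions

- **(A.5) Regularity.** The parameter lies in a known compact set $\Theta$. The $h_n$ are smooth, $Dh$ has rank $M$ on $\Theta$, and $\alpha(i)=1/(i+1)$.

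Thus $t_i=\log i+O(1)$. Fix any smooth *local gain* $K_\circ$ with $K_\circ Dh=I$ on $\Theta$, and put
$$S_\circ(\theta)=K_\circ(\theta)\,\mathrm{Cov}_\theta\Big(\frac1N\sum_ng_n(z_n)\Big)K_\circ(\theta)^T.$$

The state $y_n\in\mathbb R^d$ is either $x_n$, with $d=M$, or $(x_n,w_n)$, with $d=M+1$. The update is
$$y_n(i+1)=y_n(i)+\alpha(i)\Big[-\beta\,\mathcal C_n(i)+G(y_n(i),t_i)\big(g_n(z_n(i))-h_n(x_n(i))\big)+c(y_n(i),t_i)\Big].\tag{12}$$
Here $G$ and $c$ are $T$-periodic in $t$, $G$ is smooth and vanishes for large $|y|$, and $c$ is Lipschitz. When $d=M$, we will take $c(x)=\Pi(x)-x$, where $\Pi$ is the projection onto a ball containing $\Theta$. This term only pulls back estimates that have left the ball.

### B. Algorithm $\mathcal{PNU}$: Discussion and Main Results

**Theorem 6 ($\mathcal{PNU}$: Rate and normality).** *Under (A.1)–(A.5), there are a recursion (12) with $d=M$ and a constant $\mu_0$, both independent of the communication graph, with the following property. If $\beta\lambda_2(\overline L)\ge\mu_0$, then for every $\theta\in\Theta$ and every $n$,*
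$$x_n(i)\to\theta\ \text{ a.s.},\qquad\mathbb E_\theta|x_n(i)-\theta|^2=O(1/i).$$
*Moreover, $\sqrt i\,(x_n(i)-\theta)\Rightarrow\mathcal N(0,S_n(s))$ as $i\to\infty$ with $t_i\to s$ modulo $T$, where $S_n(s)$ is the corresponding block of (16).*

The covariance may depend on the phase $s$. We next ask whether a better schedule could hold it at the Cramér–Rao bound.

Consider a fusion center that observes letters from a finite alphabet, with smooth positive probabilities $p_\theta(z)$ and Fisher information $J(\theta)$. Call $\theta_1\ne\theta_2$ a *false maximum for $\theta_2$* if it is a local maximum and an isolated critical point of $x\mapsto\mathbb E_{\theta_2}\log p_x(z)$.

**Theorem 7 (No efficiency with $M$ numbers).** *Let $\theta_1$ be a false maximum for $\theta_2$. Consider the recursion in $\mathbb R^M$*
$$x(i+1)=x(i)+\frac1{i+1}\,\psi_i(x(i),z(i)),$$
*where $\psi_i(\cdot,z)$ is $\Lambda$-Lipschitz and $|\psi_i(\theta_1,z)|\le\Lambda$ for all $i,z$. Suppose that, for every $\theta$ in a neighborhood of $\theta_1$, the matrix $J(\theta)$ is nonsingular, $\mathbb E_\theta\psi_i(\theta,z)=0$, and*
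$$\sqrt i\,(x(i)-\theta)\Rightarrow\mathcal N(0,J(\theta)^{-1})\quad\text{under }\mathbb P_\theta.$$
*Then $x(i)$ is not weakly consistent at $\theta_2$.*

The centering condition holds for every innovation $K_i(x)(g(z)-h(x))$, and the dependence on $i$ is arbitrary. The proof, in Appendix B, shows that efficiency forces the recursion to approach Fisher scoring, which the false maximum traps.

**Theorem 8 (Efficiency with $M+1$ numbers).** *Under (A.1)–(A.5), there is a recursion (12) with $d=M+1$ that satisfies the conclusions of Theorem 6 with $S_n$ independent of $s$. The central limit theorem then holds along the whole sequence. If $N=1$, then $S_n=S_\circ(\theta)$. If $N>1$ and $\xi=0$, then $S_n\to S_\circ(\theta)$ as $\beta\to\infty$.*

To compare the two theorems, take a fusion center and an identifiable finite-alphabet model with $J$ nonsingular on $\Theta$. Let $g$ be the indicator vector of the letter. Near $\Theta$, let $K_\circ(x)$ have columns
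$$\phi_x(z)=J(x)^{-1}\nabla_x\log p_x(z).\tag{13}$$
Then $K_\circ Dh=I$ and $S_\circ=J^{-1}$. So, if some parameter in $\Theta$ has a false maximum in the interior of $\Theta$, an efficient recursion of this type needs exactly one number beyond the estimate.

Model (1) with $\Theta=[-4\pi,2]$, viewed as a four-letter model, is an instance. Take $\theta_2=0$, so that $p(0)=(3/4,1/2)$. The Kullback–Leibler divergence $D(\mathbb P_0\|\mathbb P_x)$ of one observation is below $0.03$ nats at $x=-2\pi$. It is above $0.13$ nats at $x=-\pi$ and $x=-3\pi$. By analyticity, there is a false maximum in $(-3\pi,-\pi)$.

### C. Proofs of Theorems 6 and 8

We run the local gain at all times and add one short burst of steering per period. Write $y^*=(\theta,0)$, omitting $w$ throughout when $d=M$.

**(I) The resting field.** Take a smooth cutoff $\kappa$, supported in a ball $B_{R_0}\subset\mathbb R^d$ and equal to one near $\Theta\times\{0\}$. With $\Pi$ the projection onto $B_{R_0}$, set
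$$G_0(y)=\kappa(y)\begin{pmatrix}K_\circ(x)\\0\end{pmatrix},\qquad c_0(y)=\Pi(y)-y-\kappa(y)\begin{pmatrix}0\\w\end{pmatrix}.$$
The field $b(y)=G_0(y)(h(\theta)-h(x))+c_0(y)$ has $b(y^*)=0$ and $Db(y^*)=-I$. By compactness, there is an $r\in(0,1]$ such that, for all $\theta\in\Theta$,
$$(y-y^*)^Tb(y)\le-0.9\,|y-y^*|^2\qquad\text{when }|y-y^*|\le r.\tag{14}$$

Let $R=R_0+1$. A *burst* is a smooth pair $(G^*,c^*)$, compactly supported in $\mathbb R^d\times(0,1)$, such that for every $\theta\in\Theta$:

- $c^*(y^*,s)=0$ for all $s$;
- the time-one map of $\dot y=G^*(y,s)(h(\theta)-h(x))+c^*(y,s)$ sends $B_R$ to within $r/2$ of $y^*$.

**Lemma 9.** *Given a burst, there are $0<\sigma<T$ such that the $T$-periodic functions defined on $[0,T]$ by*
$$G=G_0+\sigma^{-1}G^*(y,t/\sigma),\qquad c=c_0+\sigma^{-1}c^*(y,t/\sigma)$$
*satisfy (B.1)–(B.2) of Appendix A, with constants uniform over $\Theta$.*

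*Proof.* Condition (B.1) holds by construction. For (B.2), note that the effect of $b$ during $[0,\sigma]$ tends to zero with $\sigma$, uniformly on $B_R\times\Theta$, by Gronwall's inequality. Fix $\sigma$ so that the flow over $[0,\sigma]$ sends $B_R$ to within $r$ of $y^*$. This flow fixes $y^*$ and has a Lipschitz constant $\ell$ that does not depend on $T$.

Let $B_{R_1}\supset B_R$ contain the spatial support of the burst. Choose $T$ so that
$$\ell\,e^{-0.9(T-\sigma)}\le e^{-0.8T},\qquad(R_1-R_0)e^{-(T-\sigma)}\le1.$$
By (14), a period that starts in $B_R$ ends in $B_R$ and multiplies $|y-y^*|$ by at most $e^{-0.8T}$.

The quantity $(|y|-R_0)_+$ decays at unit exponential rate between bursts, and at all times outside $B_{R_1}$. So $B_{R_1}$ is invariant, and a solution starting in it begins a period in $B_R$ within time $2T$. Over bounded times, $|y-y^*|$ grows by at most a bounded factor. This gives (B.2) for solutions starting in $B_{R_1}$.

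Outside $B_{R_1}$, the distance $|y-y^*|$ is comparable to $|y|-R_0$. It therefore decays at unit rate, up to a constant factor, until the solution enters $B_{R_1}$. ∎

**(II) Proof of Theorem 6.** Let $G^*$ be the gain of Proposition 4 with $\epsilon=r/2$, and let $c^*=0$. This is a burst. Apply Lemma 9 and Theorem 10 of Appendix A. ∎

**(III) Proof of Theorem 8.** The extra number is used to switch off the steering when the estimate is already good. Let $\epsilon=r/8$, and take $K$ from Proposition 4. Let $\varphi\ge0$ be smooth, supported in $(0,1)$, with integral one. Starting from $B_R$, run three stages of unit length.

1. *Test.* Keep $x$ fixed and move $w$ by (6), using a word for $f=(R+3)|\theta-x|/\epsilon$ with accuracy $1$. If $|x-\theta|\ge\epsilon$, the stage ends with $w\ge2$.

2. *Steer.* Let $\chi:\mathbb R\to[0,1]$ be smooth, zero for $w\le1$, and one for $w\ge2$. Keep $w$ fixed and run
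$$\dot x=\chi(w)\varphi(s)\,K\Big(x,\ \chi(w)\textstyle\int_0^s\varphi\Big)\big(h(\theta)-h(x)\big).$$
This follows (7) up to time $\chi(w)$. If $|x-\theta|\ge\epsilon$ initially, then $\chi(w)=1$ and the first bound in (8) applies. Otherwise the second bound applies. In both cases the stage ends with $|x-\theta|\le2\epsilon$.

3. *Clear.* Keep $x$ fixed and run $\dot w=-\lambda\varphi(s)w$, with $\lambda$ so large that the stage ends with $|w|\le\epsilon$.

Multiply these fields by a cutoff equal to one on all the trajectories just described, and rescale to unit time. Since $3\epsilon<r/2$, the result is a burst, and Lemma 9 and Theorem 10 apply.

Near $y^*$ we have $\chi(w)=0$. The $x$-rows of the update there are those of the time-invariant recursion with gain $K_\circ$. Hence $A(t)$ in Theorem 10 is block triangular, with constant $x$-block
$$A_x=-\beta\overline L-\mathrm{diag}\big(K_\circ(\theta)Dh_n(\theta)\big).$$
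The $x$-block $\Gamma_x$ of $\Gamma(t)$ is also constant. The $x$-block of (16) is therefore
$$\int_0^\infty e^v\,e^{A_xv}\,\Gamma_x\,e^{A_x^Tv}\,dv,\tag{15}$$
which does not depend on $s$. Phases lie in a compact circle, so the whole sequence converges in law.

For $N=1$ we have $A_x=-I$ and $\Gamma_x=S_\circ$, so (15) equals $S_\circ$.

For $\xi=0$, the matrix $\Gamma_x$ does not depend on $\beta$. Apply estimate (17) to the linear fields $-K_\circ(\theta)Dh_n(\theta)x$, whose average is $-x$. It gives $e^{A_xv}\to e^{-v}P$ for $v>0$ as $\beta\to\infty$, where $P=\frac1N\mathbf 1\mathbf 1^T\otimes I$. By (18) and dominated convergence, (15) tends to $P\Gamma_xP$, each block of which is $S_\circ$. ∎

## V. Conclusion

The monotonicity conditions attached to $\mathcal{NU}$ come from the time invariance of its gain. With a schedule, the estimate alone is enough memory for consistency in every model satisfying (A.1), and for the parametric rate in regular ones. In the presence of a false maximum, efficiency at a fusion center takes exactly one more number.

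Two questions remain open. We do not know how short the period $T$ can be in terms of the geometry of $h$. We also do not know whether Theorem 7 extends to networks, where disagreement among sensors might serve as additional memory.

## Appendix A. Some Results on Periodic Stochastic Approximation

We use two classical results.

- *Robbins–Siegmund lemma* [13]. Let $V_i,U_i\ge0$ be adapted, with $\mathbb E[V_{i+1}\mid\mathcal F_i]\le(1+a_i)V_i-U_i+b_i$ for summable constants $a_i,b_i\ge0$. Then, a.s., $V_i$ converges and $\sum U_i<\infty$.
- *Martingale central limit theorem* [14, Cor. 3.1]. Suppose a martingale difference array satisfies the Lindeberg condition, and the sums of its conditional covariances converge in probability to a constant $S$. Then its row sums converge in law to $\mathcal N(0,S)$.

For (12) and a fixed $\theta$, let $f_n(y,t)=G(y,t)(h_n(\theta)-h_n(x))+c(y,t)$ and $\bar f=\frac1N\sum_nf_n$. Assume:

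- **(B.1)** Each $f_n$ is $\Lambda$-Lipschitz in $(y,t)$, is smooth for $y$ near $y^*$, and satisfies $f_n(y^*,t)=0$.
- **(B.2)** Solutions of $\dot y=\bar f(y,t)$ satisfy $|y(t)-y^*|\le C_0e^{-0.8(t-s)}|y(s)-y^*|$ for all $t\ge s$.

Let $U(t,s)$ be the fundamental matrix of $A(t)=-\beta\overline L+\mathrm{diag}(D_yf_n(y^*,t))$. Let
$$\Gamma(t)=\mathrm{Cov}_\theta\big((G(y^*,t)g_n(z_n))_n\big)+\beta^2Q,$$
where $Q$ is the covariance of $\xi$ when all states equal $y^*$.

**Theorem 10.** *Under (A.1)–(A.5) and (B.1)–(B.2), there is a $\mu_0$, depending only on $\Lambda$ and $C_0$, with the following property. If $\mu=\beta\lambda_2(\overline L)\ge\mu_0$, then $y_n(i)\to y^*$ a.s. and $\mathbb E|y_n(i)-y^*|^2=O(1/i)$. As $i\to\infty$ with $t_i\to s$ modulo $T$, the vector $\sqrt i\,(\mathbf y(i)-\mathbf 1\otimes y^*)$ converges in law to a centered normal with covariance*
$$S(s)=\int_{-\infty}^se^{s-u}\,U(s,u)\,\Gamma(u)\,U(s,u)^T\,du.\tag{16}$$

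*Proof.* Translate so that $y^*=0$, and put $\mathbf F(\mathbf y,t)=-\beta\overline L\mathbf y+(f_n(y_n,t))_n$.

*Step 1: the mean dynamics.* Consider $\dot{\mathbf y}=\mathbf F(\mathbf y,t)$ on an interval $[s,s+\tau]$. Since $\overline L$ is positive semidefinite, $|\mathbf y(t)|\le e^{\Lambda\tau}|\mathbf y(s)|$. Variation of constants gives
$$|\mathbf y_\perp(t)|\le\big(e^{-\mu(t-s)}+\Lambda e^{\Lambda\tau}/\mu\big)|\mathbf y(s)|.$$
Also, $|\dot{\bar y}-\bar f(\bar y,t)|\le\Lambda|\mathbf y_\perp|/\sqrt N$. Let $y^\circ$ solve $\dot y=\bar f(y,t)$ with $y^\circ(s)=\bar y(s)$. Gronwall's inequality yields
$$|\mathbf y(t)-\mathbf 1\otimes y^\circ(t)|\le\big(e^{-\mu(t-s)}+C(\Lambda,\tau)/\mu\big)|\mathbf y(s)|.\tag{17}$$

Fix $\tau$ with $C_0e^{-0.8\tau}\le\frac12e^{-0.7\tau}$. For $\mu\ge\mu_0$, (B.2) and (17) give $|\mathbf y(s+\tau)|\le e^{-0.7\tau}|\mathbf y(s)|$. Differentiating the flow at the origin gives
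$$|U(s+\tau,s)|\le e^{-0.7\tau},\qquad|U(t,s)|\le Ce^{-0.7(t-s)},\tag{18}$$
with $C$ independent of $\beta$.

*Step 2: the rate.* Write (12) as
$$\mathbf y(i+1)=\mathbf y(i)+\alpha(i)\big[\mathbf F(\mathbf y(i),t_i)+\zeta(i)\big],$$
$$\zeta(i)=-\beta(L(i)-\overline L)\mathbf y(i)+\beta\xi(i)+\big(G(y_n(i),t_i)(g_n(z_n(i))-h_n(\theta))\big)_n.$$
Here $\zeta(i)$ is a martingale difference with $\|\zeta(i)\|_2\le C(1+\|\mathbf y(i)\|_2)$.

Let $j_k$ be the first index with $t_{j_k}\ge k\tau$, so that $j_k$ is comparable to $e^{k\tau}$. Put $m_k=\|\mathbf y(j_k)\|_2$. On the block $[j_k,j_{k+1}]$, Gronwall's inequality gives $\|\mathbf y(i)\|_2\le C(1+m_k)$. By Doob's inequality, the largest partial sum of $\alpha(i)\zeta(i)$ on the block has $\mathcal L_2$ norm at most $Cj_k^{-1/2}(1+m_k)$.

Compare the iterates with the solution of the mean dynamics started at $(t_{j_k},\mathbf y(j_k))$. Its total Euler truncation error on the block is at most $Cj_k^{-1}(1+|\mathbf y(j_k)|)$. By Gronwall's inequality again, the largest deviation has $\mathcal L_2$ norm at most $Cj_k^{-1/2}(1+m_k)$. The block lengths $t_{j_{k+1}}-t_{j_k}$ tend to $\tau$, so Step 1 gives
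$$m_{k+1}\le\big(e^{-0.7\tau}+o(1)\big)m_k+Ce^{-k\tau/2}.$$
Thus $m_k=O(e^{-k\tau/2})$, and the maximum of $|\mathbf y(i)|$ on block $k$ obeys the same $\mathcal L_2$ bound. This proves the rate and, by summability in $k$, the a.s. convergence.

*Step 3: normality.* Let $U_{j,i}$ be the ordered product of $I+\alpha(l)A(t_l)$ over $j\le l<i$. Then $U_{j,i}-U(t_i,t_j)\to0$ as $j\to\infty$ with $t_i-t_j$ bounded. With (18), this gives $|U_{j,i}|\le C(j/i)^{0.6}$ for $1\le j\le i$. By (B.1),
$$\mathbf y(i)=U_{1,i}\mathbf y(1)+\sum_{j=1}^{i-1}\alpha(j)U_{j+1,i}\big(\zeta(j)+\rho(j)\big),\qquad|\rho(j)|\le C|\mathbf y(j)|^2.$$
By Step 2, the initial term and the $\rho$ terms contribute $O(i^{-0.6})$ in $\mathcal L_1$.

Let $\zeta^\circ(j)=\beta\xi(j)+\big(G(y^*,t_j)(g_n(z_n(j))-h_n(\theta))\big)_n$. The martingale differences $\zeta(j)-\zeta^\circ(j)$ have $\mathcal L_2$ norm $O(j^{-1/2})$, so they contribute $O(i^{-0.6})$ in $\mathcal L_2$.

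The variables $|\zeta^\circ(j)|^2$ are uniformly integrable. By (A.3) and Step 2, the conditional covariance of $\zeta^\circ(j)$ is bounded and equals $\Gamma(t_j)+o(1)$ a.s. The weights $\sqrt i\,\alpha(j)U_{j+1,i}$ have norm at most $Ci^{-0.1}j^{-0.4}$, so the Lindeberg condition holds. Indices $j\le\epsilon i$ contribute $O(\epsilon^{0.2})$ to the covariance. For the remaining indices, $i\alpha(j)=e^{t_i-t_j}(1+o(1))$, and the conditional covariances form a Riemann sum for (16). Letting $\epsilon\to0$ and applying the martingale central limit theorem completes the proof. ∎

## Appendix B. Proof of Theorem 7

Write $\alpha(j)=1/(j+1)$, and let $\phi_x$ be as in (13). Put
$$V(x)=\mathbb E_{\theta_2}\big[\log p_{\theta_1}(z)-\log p_x(z)\big].$$
Choose a closed ball $\mathcal B$ about $\theta_1$ that lies in the interior of the given neighborhood and excludes $\theta_2$. Take it so small that $V>0$ and $\nabla V\ne0$ on $\mathcal B\setminus\{\theta_1\}$. Let $\pi$ be a smooth probability density, positive on $\mathcal B$ and compactly supported in the neighborhood. In Steps 1 and 2, $\theta$ is drawn from $\pi$.

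*Step 1: efficiency forces linearity.* This is a classical phenomenon [15, Ch. 8]. We prove the version we need by the integration by parts that underlies the van Trees inequality. Let
$$u_i=\sqrt i\,(x(i)-\theta),\qquad\Delta_i=i^{-1/2}\sum_{j<i}\phi_\theta(z(j)).$$
Take a smooth compactly supported $q:\mathbb R^M\to\mathbb R^M$. The $\theta$-divergence of $\pi(\theta)\prod_{j<i}p_\theta(z(j))\,J(\theta)^{-1}q(u_i)$ integrates to zero. Summing over the data gives
$$\mathbb E\big[\Delta_i^Tq(u_i)\big]=\mathbb E\,\mathrm{tr}\big(J^{-1}Dq(u_i)\big)+O(i^{-1/2}).$$

Let $Z$ be $\mathcal N(0,J(\theta)^{-1})$ given $\theta$. By hypothesis and Gaussian integration by parts, the right side tends to $\mathbb E[Z^Tq(Z)]$. Since $\mathbb E|\Delta_i|^2=\mathbb E|Z|^2$, we get
$$\mathbb E|q(u_i)-\Delta_i|^2\to\mathbb E|q(Z)-Z|^2.$$
Take $q(u)=u$ on a large ball, with $|q(u)|\le|u|$ everywhere. Since $u_i$ is tight, it follows that $u_i-\Delta_i\to0$ in probability.

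*Step 2: linearity forces Fisher scoring.* The sequence $\hat x(i)=\theta+\Delta_i/\sqrt i$ satisfies
$$\hat x(j+1)=\hat x(j)+\alpha(j)\big[\phi_\theta(z(j))-(\hat x(j)-\theta)\big].$$
By the inequalities of Gronwall and Doob, the variables
$$W_i=\sqrt i\max_{i\le j\le2i}\big(\Lambda|x(j)-\theta|+|\hat x(j)-\theta|\big)$$
are tight.

Let $d_j=\psi_j(\theta,z(j))-\phi_\theta(z(j))$. Fix $\eta\in(0,1)$, and consider the window $I=[i,\lceil(1+\eta)i\rceil)$ with $i\ge1/\eta$. Subtracting the two recursions over $I$ and using Step 1, we find that
$$Y_i=\sqrt{i/\eta}\,\sum_{j\in I}\alpha(j)d_j\qquad\text{satisfies}\qquad|Y_i|\le2\sqrt\eta\,W_i+o_P(1).$$
Given $\theta$, the $d_j$ are independent, centered and uniformly bounded. Hence $\mathbb E|Y_i|^4\le C$, uniformly in $\eta$. It follows that $\omega(\eta)=\limsup_i\mathbb E|Y_i|^2$ tends to zero with $\eta$.

On the other hand, $\mathbb E|Y_i|^2\ge(2\eta)^{-1}\sum_{j\in I}\alpha(j)\mathbb E|d_j|^2$. At most $2/\eta$ such windows cover $[i,2i)$, so
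$$\limsup_i\sum_{i\le j<2i}\alpha(j)\,\mathbb E|d_j|^2\le4\omega(\eta).$$
The left side is therefore zero.

Let $\epsilon_j=\max_{x\in\mathcal B,\,z}|\psi_j(x,z)-\phi_x(z)|$. These differences are uniformly bounded and Lipschitz on $\mathcal B$, where $\pi(x)p_x(z)$ is bounded below. So for every $a>0$ there is a $C_a$ with $\epsilon_j\le a+C_a\mathbb E|d_j|^2$. Hence
$$\sum_{i\le j<2i}\alpha(j)\,\epsilon_j\to0.\tag{19}$$

*Step 3: trapping.* Now work under $\mathbb P_{\theta_2}$, where $\mathbb E_{\theta_2}\phi_x(z)=-J(x)^{-1}\nabla V(x)$. Let $4\ell=\min_{\partial\mathcal B}V$. Let $\gamma>0$ be the minimum of $\nabla V^TJ^{-1}\nabla V$ on $\mathcal B\cap\{V\ge\ell\}$. Whenever $x(j)$ lies in this set,
$$V(x(j+1))\le V(x(j))+\alpha(j)(C\epsilon_j-\gamma)+C\alpha(j)^2+m_j,\tag{20}$$
where the $m_j$ are martingale differences, set to zero when $x(j)\notin\mathcal B$, with $|m_j|\le C\alpha(j)$.

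For large $i_0$, the following hold from time $i_0$ on.

- The deterministic terms in (20) sum to at most $\ell/2$ over any interval. Indeed, by (19), each complete block $[i,2i)$ contributes a negative amount, and an incomplete block contributes at most $o(1)$.
- With conditional probability at least $1/2$ given $\mathcal F_{i_0}$, the $m_j$ sum to at most $\ell/2$ over every interval, by Doob's inequality.
- One step from $\mathcal B\cap\{V\le3\ell\}$ stays in $\mathcal B$ and changes $V$ by at most $\ell/2$.

Suppose $x(i_0)\in\mathcal B\cap\{V<\ell\}$ and the event in the second item occurs. Summing (20) from just after the most recent visit to $\{V<\ell\}$ shows, by induction, that $x(i)\in\mathcal B$ and $V(x(i))\le5\ell/2$ for all $i\ge i_0$.

For large $i_0$, the starting event has positive probability under $\theta_1$. It depends on finitely many letters, so it also has positive probability under $\theta_2$. Since $\theta_2\notin\mathcal B$, weak consistency fails at $\theta_2$. ∎
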